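# A short proof of the Li–Grossmann finite ϵ-convergence theorem for two-stage convex 0-1 mixed-integer stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of Li and Grossmann's theorem that their algorithm GBDBAB reaches ϵ-optimality in finitely many steps on bounded problems with relatively complete recourse. We keep their assumption that a node is fathomed when its solution is close to a vertex of its box. Their proof also invokes Geoffrion's convergence theorem, which requires bounded optimal multipliers. We require only that multipliers exist and that, at each node, the cuts be bounded above on finitely many polytopes covering the feasible set. This bound is automatic when the first stage constraints are linear. The proof needs no convergence result beyond the Bolzano–Weierstrass theorem. Two examples show that neither assumption can be dropped.

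**Keywords** Stochastic programming · Integer recourse · Generalized Benders decomposition · Finite convergence

## 1 Introduction

Integer recourse makes the value function of a two-stage stochastic program nonconvex, so Benders cuts alone cannot describe it. One remedy is to convexify each scenario over a box of first stage decisions and to branch on that box.

Sherali and Zhu [11] develop this approach for linear problems. Li and Grossmann [9] extend it to convex nonlinear problems with the algorithm GBDBAB. It builds the convex hulls from results of Ceria and Soares [1] and Ruiz and Grossmann [10], and solves each node by generalized Benders decomposition (GBD). Their main result [9, Proposition 2] is finite ϵ-convergence under Assumption 1 below. Its proof partitions the first stage domain and refers the convergence of GBD to Geoffrion [4, Theorem 2.5]. That theorem requires the optimal multipliers to exist and to be locally uniformly bounded, so a condition on the multipliers is an implicit hypothesis of [9].

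Both parts of the algorithm have a long history. Kelley [7] proves convergence of cutting planes with bounded slopes, and Hogan [5] derives convergence of GBD from a general theory of outer approximation. More recently, Zhang and Jiang [12] use uniformly Lipschitz cuts to prove convergence of a dual method for mixed-integer recourse. Branching a box at the relaxed solution goes back to Falk and Soland [2]; see also Horst and Tuy [6]. Kirst and Füllner [8] address the failure of upper bounds to converge in spatial branch and bound.

In this paper, we prove the theorem of [9] directly, under Assumption 1 and a condition on the cuts that is weaker than bounded multipliers. The proof uses neither Geoffrion's theorem, nor limits of multipliers, nor the disjunctive description of the hulls. Our count of the nodes is a tightened form of the one in [9], and comparing a cut with later iterates is Kelley's idea. In place of a bound on the slopes we use an extrapolation step. It borrows the geometric fact behind the theorem of Gale, Klee and Rockafellar [3] that a finite convex function on a polytope is upper semicontinuous. We prove this fact where it is used.

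## 2 Background

We consider the problem of [9],

$$(P)\qquad z^*=\min\Big\{c^Tx+\sum_{\omega\in\Omega}\tau_\omega d_\omega^Ty_\omega \;:\; x\in F,\ \ (x,y_\omega)\in S_\omega\ \ \forall\omega\in\Omega\Big\},$$

where $\Omega$ is a finite set of scenarios with probabilities $\tau_\omega$, and

$$
\begin{aligned}
X&=\{x\in\mathbb R^n: 0\le x\le x^{ub},\ x_i\in\{0,1\}\ \forall i\in I_1\},\\
Y&=\{y\in\mathbb R^m: 0\le y\le y^{ub},\ y_j\in\{0,1\}\ \forall j\in J_1\},\\
F&=\{x\in X: A_0x\ge b_0,\ g_0(x)\le0\},\\
S_\omega&=\{(x,y): 0\le x\le x^{ub},\ y\in Y,\ A_{1,\omega}x+g_{1,\omega}(y)\le b_{1,\omega}\}.
\end{aligned}
$$

The functions $g_0$ and $g_{1,\omega}$ are smooth and convex. All upper bounds are finite, and they equal 1 for binary variables. Hence $F$ and $S_\omega$ are compact. As in [9], $F$ is nonempty and recourse is relatively complete: for every $x\in F$ and every $\omega$, some $y$ satisfies $(x,y)\in S_\omega$.

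A node $q$ has a box $B_q=[l^q,u^q]\subseteq[0,x^{ub}]$. Let $F_q=F\cap B_q$ and $S^q_\omega=\{(x,y)\in S_\omega:x\in B_q\}$. With $\min\emptyset=+\infty$, the true and the relaxed costs are

$$
\begin{aligned}
Q_\omega(x)&=\min\{\tau_\omega d_\omega^Ty:(x,y)\in S_\omega\}, & f(x)&=c^Tx+\sum_\omega Q_\omega(x),\\
Q^q_\omega(x)&=\min\{\tau_\omega d_\omega^Ty:(x,y)\in \operatorname{conv}(S^q_\omega)\}, & f_q(x)&=c^Tx+\sum_\omega Q^q_\omega(x).
\end{aligned}
$$

A set lies in its convex hull and all variables are bounded, so there is a constant $M$ such that

$$-M\le f_q(x)\le f(x)\le M\qquad\text{for all }x\in B_q\text{ with }f(x)<\infty. \tag{1}$$

In particular, (1) holds on $F_q$.

## 3 Overview of basic ideas

The algorithm could run forever by branching without end, or by generating cuts without end at one node. The first is impossible because each branching shortens the box by at least a fixed amount.

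In the second case, the iterates have a cluster point $\bar x$, and every cut rises by at least the tolerance between $\bar x$ and the iterate that produced it. For iterates close to $\bar x$, this segment can be prolonged to many times its length without leaving a polytope. The cuts then take arbitrarily large values there, contrary to their upper bound.

Section 4 contains the whole proof. Section 5, which the proof does not use, examines the assumptions.

## 4 Finite ϵ-convergence of GBDBAB

Fix a tolerance $\epsilon>0$ for the tree and a tolerance $\epsilon'>0$ for GBD. In [9] the two are equal.

At node $q$, GBD starts from any $x^1\in F_q$. In iteration $k$, the scenario subproblems return $Q^q_\omega(x^k)$ and an optimal multiplier $\lambda^k_\omega$ of the constraint $x=x^k$, that is, a subgradient of $Q_\omega^q$ at $x^k$. The next iterate $x^{k+1}$ solves the master problem

$$z_k=\min\Big\{c^Tx+\sum_\omega\eta_\omega:\ x\in F_q,\ \ \eta_\omega\ge Q^q_\omega(x^h)+(\lambda^h_\omega)^T(x-x^h)\ \ \forall \omega,\ h\le k\Big\}.$$

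Cuts from ancestor nodes may be included, since shrinking the box cannot decrease $Q^q_\omega$. GBD stops when $\min_{h\le k}f_q(x^h)\le z_k+\epsilon'$. It returns the bound $v_q=z_k$ and an iterate $x_q$ attaining this minimum.

Adding $c^Tx$ to the sum of the cuts of iteration $k$ gives the affine function

$$\ell_k(x)=f_q(x^k)+\Big(c+\sum_\omega\lambda^k_\omega\Big)^T(x-x^k).$$

By construction,

$$\ell_k\le f_q,\qquad \ell_k(x^k)=f_q(x^k),\qquad \ell_k(x^{j+1})\le z_j\le\inf_{F_q}f_q\quad\text{for }k\le j. \tag{2}$$

**Branching rule.** Let

$$\sigma_q=\max_{i\notin I_1}\ \min\{(x_q)_i-l^q_i,\ u^q_i-(x_q)_i\},$$

with $\sigma_q=0$ if all first stage variables are binary. For an index $p$ attaining the maximum, split $B_q$ into the two boxes on which $x_p\le(x_q)_p$ and $x_p\ge(x_q)_p$. Both contain the feasible point $x_q$.

**Algorithm GBDBAB** [9]

**Step 0: Initialization.** Set $V=+\infty$, create the root with box $[0,x^{ub}]$, and go to Step 2.

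**Step 1: Branching.** Split an unfathomed leaf with the least $v_q$.

**Step 2: Bounding.** At each new node $q$, run GBD. Compute $V_q=f(x_q)$ by solving the mixed-integer scenario problems at $x_q$, and set $V=\min\{V,V_q\}$.

**Step 3: Fathoming.** Fathom every leaf with $V\le v_q+\epsilon$. If all leaves are fathomed, return the solution of cost $V$. Otherwise go to Step 1.

Since $V\le V_q$, Step 3 covers both fathoming tests of [9]. The first assumption is Assumption 1 of [9], needed only for the chosen $\epsilon$.

**Assumption 1** There is $\delta>0$ such that $V_q\le v_q+\epsilon$ at every node with $\sigma_q\le\delta$.

The second assumption replaces the hypothesis of Geoffrion's theorem.

**Assumption 2** At each node $q$, the multipliers requested by GBD exist, and the functions $\ell_k$ have a common upper bound on some finite union of polytopes containing $F_q$.

Without multipliers the algorithm is not defined. Given that they exist, the upper bound follows from (1) and (2) in each of these cases.

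- (a) The multipliers used at the node are bounded, as they are under Geoffrion's hypothesis. Take the polytope $B_q$.
- (b) The function $g_0$ is affine or absent, or the first stage is purely binary. Then $F_q$ is itself a finite union of polytopes, and $\ell_k\le M$ on it.
- (c) Every $x\in X$ has feasible recourse. Then $\ell_k\le M$ on $X\cap B_q$, a finite union of boxes.

By (a), the following theorem contains Proposition 2 of [9] with the hypotheses that its proof uses.

**Theorem 1** *Under Assumptions 1 and 2, GBDBAB stops after finitely many GBD iterations in total and returns a feasible solution of (P) of cost at most $z^*+\epsilon$.*

*Proof* **The tree is finite.** A node that is split has $V_q\ge V>v_q+\epsilon$, so $\sigma_q>\delta$. The sum of the side lengths of the box therefore drops by more than $\delta$ from a parent to either child. Hence the binary tree has depth at most $\sum_i x_i^{ub}/\delta$.

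**GBD stops at each node.** Suppose that the stopping test always fails at node $q$. Then (2) gives

$$\ell_k(x^{j+1})\le z_j<\ell_k(x^k)-\epsilon'\qquad\text{for all }k\le j.$$

One of the polytopes of Assumption 2, say $\Pi$, contains a subsequence of the iterates that converges to some $\bar x\in\Pi$. Letting $x^{j+1}$ run through this subsequence yields

$$\ell_k(x^k)-\ell_k(\bar x)\ge\epsilon'\qquad\text{for all }k. \tag{3}$$

Fix $t>0$ and put $w^k=x^k+t(x^k-\bar x)$. For large $k$ in the subsequence, $w^k\in\Pi$. Indeed, a defining inequality of $\Pi$ that is tight at $\bar x$ holds on the whole ray from $\bar x$ through $x^k$, and the finitely many others hold eventually because $w^k\to\bar x$. As $\ell_k$ is affine, (1)–(3) give

$$\ell_k(w^k)=\ell_k(x^k)+t\big(\ell_k(x^k)-\ell_k(\bar x)\big)\ge-M+t\epsilon'.$$

Since $t$ is arbitrary, this contradicts Assumption 2.

**The output is ϵ-optimal.** At termination, every $x\in F$ lies in the box of a fathomed leaf $q$. As $V$ never increases, $V\le v_q+\epsilon\le f_q(x)+\epsilon\le f(x)+\epsilon$. Thus $V\le z^*+\epsilon$, and $V$ is the cost of a feasible solution found in Step 2. ∎

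*Remark 1* The proof does not depend on how the hulls are represented or on the order in which leaves are selected. If $v_q$ and $x_q$ are read as the exact optimal value and solution of the node relaxation, as they are first defined in [9], the first and third parts apply unchanged.

*Remark 2* At a boundary point of $B_q$, any outer normal of $B_q$ can be added to an optimal multiplier. With even one binary first stage variable, every iterate is such a point, so a bound on the multipliers depends on the solver's choices. In cases (b) and (c), Theorem 1 allows every choice. The experiments of [9] have mixed-integer linear master problems and fall under case (b).

## 5 The role of the assumptions

### 5.1 A sufficient condition for Assumption 1

It is asserted in [9] that Assumption 1 holds for every bounded problem. Section 5.2 shows that this is false, so we first give a valid sufficient condition. Part (i) is the exactness at vertices known from [9; 11].

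**Proposition 1** *(i) If $\sigma_q=0$, then $f_q(x_q)=f(x_q)$. (ii) If every $Q_\omega$ is continuous on $F$ and $\epsilon'<\epsilon$, then Assumption 1 holds.*

*Proof* Fix $\omega$ and write $x=x_q$. By the definition of the convex hull, there is a finitely supported random point $(\xi,\zeta)$ of $S^q_\omega$ with $\mathbb E\xi=x$ and $\mathbb E\,\tau_\omega d_\omega^T\zeta=Q^q_\omega(x)$. The positive and negative parts of $\xi_i-x_i$ have equal means, so

$$\mathbb E|\xi_i-x_i|\le2\min\{x_i-l_i^q,\ u^q_i-x_i\}.$$

The right side vanishes for $i\in I_1$. Hence $\mathbb E\|\xi-x\|_1\le2n\sigma_q$. If $\sigma_q=0$, then $\xi=x$ with probability one, so $Q_\omega(x)\le Q_\omega^q(x)$. With (1), this proves (i).

For (ii), let $\alpha=(\epsilon-\epsilon')/(2|\Omega|)$. The function $\phi(x,x',y)=Q_\omega(x)-\tau_\omega d_\omega^Ty-\alpha$ is continuous on $F\times S_\omega$ and negative where $x'=x$. So $\phi/\|x'-x\|_1$ is bounded on the compact set $\{\phi\ge0\}$. Thus $\phi\le K\|x'-x\|_1$ on $F\times S_\omega$ for some $K>0$, which we take common to all scenarios. Substitute $(x_q,\xi,\zeta)$, take expectations, and sum over $\omega$ to obtain

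$$V_q\le f_q(x_q)+|\Omega|(\alpha+2nK\sigma_q).$$

Since $f_q(x_q)\le v_q+\epsilon'$, Assumption 1 holds with $\delta=\alpha/(2nK)$. ∎

### 5.2 An example without Assumption 1

Take $\epsilon,\epsilon'<1/2$ and the linear problem with one scenario

$$
\begin{aligned}
\min\quad&-x_1+2(y_1+y_2)\\
\text{first stage:}\quad&x\in[0,1]^2,\quad x_1=x_2,\\
\text{second stage:}\quad&y\in\{0,1\}^2,\quad x_1\le y_1,\quad x_2\le y_2,\quad y_1+y_2\ge1.
\end{aligned}
$$

Recourse is always feasible. Multipliers exist because the hulls are polytopes, so Assumption 2 holds by (b).

Here $f(0,0)=2$, while $f(t,t)=4-t\ge3$ for $0<t\le 1$. Until some node returns the origin, we have $V\ge3$, and the leaf containing the origin has $v_q\le2$ and cannot be fathomed. Its box is $[0,a]\times[0,b]$ with $a,b>0$, since all branching values so far are positive. For $t=ab/(a+b)$, the point $(t,t)$ is a convex combination of $(a,0)$ and $(0,b)$, both of recourse cost 2. Therefore

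$$\inf_{F_q}f_q\le2-t<2=f_q(0,0). \tag{4}$$

If nodes are solved exactly, the origin is thus never returned, and the algorithm does not stop.

The same can happen with GBD. At the root, $Q^q_\omega(x)=2\max\{1,x_1+x_2\}$ on $[0,1]^2$. Started at the origin, GBD can generate the cuts $\eta\ge2$ and $\eta\ge2(x_1+x_2)$ at $(0,0)$ and $(1,1)$, and then return $(1/2,1/2)$. Let every later node inherit these cuts and start from its parent's point. The master objective at the origin is then at least 2, so by (2) and (4) the origin is never again an iterate.

The run is infinite. By Theorem 1, Assumption 1 fails for this bounded problem.

### 5.3 An example without Assumption 2

Assumption 1 and the mere existence of multipliers do not suffice either. Take $\epsilon'=\epsilon<1$ and let

$$F=\{(s,u)\in[0,1]\times\mathbb R^2:\|u\|_2^2\le1\},$$

which fits (P) after a translation. Use zero costs and one scenario with the constraints $y=x$ and $y\in F$. Every relaxation is exact, so Assumption 1 holds. At the root, the optimal multipliers at $x$ are the outer normals of $F$ at $x$.

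Put $e_k=(\cos(1/k),\sin(1/k))$ and consider

$$x^1=(1,0,0),\quad \ell_1=s-1,\qquad\qquad x^k=(0,e_k),\quad \ell_k=\frac{e_k^Tu-1}{1-e_k^Te_{k+1}}\quad(k\ge2).$$

Each $\ell_k$ comes from an optimal multiplier at $x^k$. We have $\ell_1\ge-1$ on $F$, and $\ell_k(x^j)\le-1$ whenever $j>k$. Hence $x^{k+1}$ solves the $k$th master problem, with $z_k=-1$. Every iterate has cost 0, so this run of GBD never stops.

## 6 Conclusion

Under Assumptions 1 and 2, finite ϵ-convergence of GBDBAB follows from a count of side lengths and one extrapolation of a cut. This covers the theorem of Li and Grossmann, and it needs no bound on the multipliers when the first stage constraints are linear. Neither assumption can be omitted. In particular, boundedness of the problem does not imply Assumption 1, whereas continuity of the recourse costs on $F$ does when GBD uses a smaller tolerance than the tree.
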